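# Gradient fields in deep ReLU networks: is weight tying the only way?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based models, plug-and-play imaging and optimal transport all call for learned vector fields that are exact gradients. A network with one hidden layer is a gradient when its weights are tied, but this property is widely believed to be incompatible with any real use of depth. We settle the matter for ReLU networks. First, we study the frontiers along which neurons switch. When these are in general position, a gradient network of any depth with $N$ neurons is a tied one-hidden-layer network with at most $N$ directions. Such networks need exponential size to approximate a simple score function. Second, we show that the obstruction disappears without general position. We give a pure ReLU architecture that is an exact gradient for every value of its trainable weights and reproduces the gradient of any scalar ReLU network with an $O(d^3)$ overhead. Consequently, every ReLU network that approximates a Lipschitz gradient field can be replaced, at polynomial cost, by one that is exactly a gradient.

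## 1 Introduction

Many learning methods need a network $F:\mathbb R^d\to\mathbb R^d$ that is *conservative*, meaning that $F=\nabla U$ for some $C^1$ function $U$. A learned score comes from an energy only if it is conservative [3, 4]. In imaging, interpreting a denoiser as a regularizer requires a symmetric Jacobian, which usual denoisers lack [5]. Proximity operators and quadratic optimal transport maps are gradients, and so are the building blocks of symplectic networks [6].

One solution is to differentiate a scalar network [7]. The result contains products and derivatives of activations, so it is no longer an ordinary feedforward network. With the ReLU it is not even continuous. The other solution is *weight tying*: the map $x\mapsto W^\top\sigma(Wx+b)$ is a gradient [8, 9]. Recent gradient networks build on this form, with deep coordinatewise cascades, softmax-type activations or multiplicative factors [10, 11].

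What about depth in the usual sense, where layers mix features? Saremi [2] compared backward paths and argued that a gradient network with several hidden layers can represent only one feature in its first layer. Some hypothesis is needed for this, since deep coordinatewise networks are conservative. To our knowledge, it has remained unknown which deep networks are conservative, and whether any of them can compete with unconstrained ones.

> *Can a deep ReLU network be exactly a gradient field without losing the expressivity brought by depth?*

We prove that it can, and we identify a kind of degeneracy that this requires.

Our starting point is the method that Gagneux, Massias, Soubies and Gribonval [1] developed for convexity. They reduce a global property to a test on each frontier between affine regions. Where one neuron switches, they factor the change of slope into a downstream part and an upstream part. For convexity the test is a sign condition. For conservativity it becomes a collinearity condition, which is far more rigid: it prevents frontiers from bending.

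Section 2 presents tied networks and their limits. Section 3 gives the frontier test, and Section 4 applies it where one or two neurons switch. Section 5 deduces that conservative networks in general position are tied (Theorem 5.2). Section 6 builds a deep architecture that is conservative by construction (Theorem 6.3). Section 7 shows that exact conservativity has a polynomial price (Theorem 7.1), which becomes exponential under general position (Corollary 7.2).

## 2 Conservative ReLU networks

Throughout, $d\ge2$, $\sigma(t)=\max(t,0)$, and CPWL means continuous and piecewise affine with finitely many pieces.

### 2.1 DAG networks and tied fields

A ReLU network on a directed acyclic graph (DAG) has a totally ordered set of hidden neurons. The pre-activation $z_\nu(x)$ of neuron $\nu$ is an affine function of $x$ and of the $\sigma(z_\mu(x))$ with $\mu<\nu$. The output is an affine function of $x$ and of all the $\sigma(z_\nu(x))$. Depth and skip connections are arbitrary. The *size* is the number of hidden neurons.

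We denote by $\mathrm{Tied}_d(N)$ the set of fields

$$F(x)=Sx+b+\sum_{j=1}^N w_j\,\varphi_j(\langle w_j,x\rangle),$$

where $S$ is symmetric, $b,w_j\in\mathbb R^d$, and each $\varphi_j:\mathbb R\to\mathbb R$ is CPWL. These fields are conservative. Expanding the $\varphi_j$ into ReLUs gives a one-hidden-layer network with tied weights. We put no bound on the number of pieces of the $\varphi_j$.

### 2.2 Limits of tied fields

Let $d=2n$, let $\gamma$ be the standard Gaussian measure, and set

$$V_n(x,y)=\tfrac12\sin\big(2\langle x,y\rangle\big),\qquad x,y\in\mathbb R^n .$$

Note that $\mathbb E_\gamma\|\nabla V_n\|_2^2\le 2n$.

**Proposition 2.1.** *If $F\in\mathrm{Tied}_{2n}(N)$ and $N+1\le 2^n/(800(8n+9))$, then $\mathbb E_\gamma\|F-\nabla V_n\|_2^2\ge n/2$.*

The proof is in Appendix A. It is in the spirit of classical depth separations [12, 13], and the use of an oscillating function of an inner product comes from [13].

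Conservative networks that are not tied do exist.

**Proposition 2.2.** *Let $(b_1,\dots,b_4)=(1,-3,3,-1)$ and define, on $\mathbb R^2$,*

$$g(x)=\sum_{j=1}^4 b_j\binom{1}{-j}\sigma(x_1-jx_2),\qquad F_{\rm ex}(x)=\sigma\big(100x+g(x)\big).$$

*This six-neuron network is conservative and belongs to no class $\mathrm{Tied}_2(N)$.*

We prove this in Section 5.3, where the role of the example becomes clear.

## 3 Conservative CPWL fields

Let $F:\mathbb R^d\to\mathbb R^d$ be continuous, and affine on each cell of a finite hyperplane arrangement $\mathcal A$. The arrangement partitions $\mathbb R^d$ into relatively open faces. We call those of dimension $d$, $d-1$ and $d-2$ *cells*, *facets* and *junctions*.

For each hyperplane $P\in\mathcal A$, fix an affine equation $\ell_P=0$ and write $w_P=\nabla\ell_P$. By continuity, each facet $\phi\subset P$ has a unique *jump* $J_\phi\in\mathbb R^d$ such that, near every point of $\phi$,

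$$F=\text{affine}+J_\phi\,\sigma(\ell_P).$$

**Proposition 3.1.** *The following are equivalent.*

1. *$F$ is conservative.*
2. *The Jacobian of $F$ is symmetric on every cell.*
3. *The Jacobian is symmetric on one cell, and $J_\phi\in\mathbb Rw_P$ for every $P\in\mathcal A$ and every facet $\phi\subset P$.*

*Proof.* Symmetry of second derivatives gives $1\Rightarrow2$.

Assume 2. Since $F$ is Lipschitz, its mollifications $F_\epsilon$ have symmetric Jacobians. Thus $F_\epsilon$ is the gradient of $x\mapsto\int_0^1\langle x,F_\epsilon(tx)\rangle\,dt$. These functions and their gradients converge locally uniformly, which gives 1.

Finally, the Jacobian changes by $J_\phi w_P^\top$ across $\phi$. This matrix is symmetric exactly when $J_\phi\in\mathbb Rw_P$. Any two cells are connected through facets, so $2\Leftrightarrow3$. ∎

## 4 The one- and two-neuron cases

We say that $\nu$ *switches* at $x$ if its activation $a_\nu=\mathbf 1_{z_\nu>0}$ is constant on no neighborhood of $x$. This forces $z_\nu(x)=0$. The *frontier* $Z_\nu$ is the set of such points. If $\nu$ does not switch at $x$, then near $x$ we can replace $\sigma(z_\nu)$ by $a_\nu(x)z_\nu$.

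### 4.1 One switching neuron

The next lemma is the factorization of [1], applied to each output coordinate.

**Lemma 4.1.** *Suppose that only $\nu$ switches at $x$. Near $x$, the function $z_\nu$ is affine and non-constant, and*

$$F=\text{affine}+C_\nu\,\sigma(z_\nu).$$

*Here $(C_\nu)_i$ is the sum, over paths from $\nu$ to output $i$, of the product of the weights and of the activations after $\nu$. If $F$ is conservative, then $C_\nu\in\mathbb R\nabla z_\nu(x)$.*

*Proof.* Freeze all other activations and expand the network along paths. The function $z_\nu$ is non-constant because $\nu$ switches. The Jacobian changes by $C_\nu\nabla z_\nu^\top$, and Proposition 3.1 gives the last claim. ∎

In the path-lifting notation of [1, 14], each coordinate of $C_\nu$ is of the form $\langle a^{\nu\to},\Phi^{\nu\to}\rangle$.

### 4.2 Two switching neurons

The frontier of a neuron normally bends when it meets that of an earlier one, a fact used to reverse-engineer networks [15]. At such a bend, $\nabla z_\nu$ changes direction while $C_\nu$ stays the same. Collinearity cannot hold on both sides unless $C_\nu=0$.

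**Lemma 4.2 (No visible bend).** *Let $F$ be conservative. Suppose that exactly two neurons $\mu<\nu$ switch at $x$, and that $\dim(Z_\mu\cap Z_\nu)\le d-2$. Then, near $x$,*

$$F=\text{affine}+C\,\sigma(\ell)+C'\,\sigma(m),$$

*where $\ell,m$ are affine, vanish at $x$ and have linearly independent gradients. Locally $Z_\mu=\{\ell=0\}$, and $Z_\nu=\{m=0\}$ if $C'\ne0$.*

*Proof.* Freezing the other activations gives, near $x$,

$$z_\mu=\ell,\qquad z_\nu=m+\alpha\sigma(\ell),\qquad F=\text{affine}+C\sigma(\ell)+C'\sigma(z_\nu),$$

with $\ell,m$ affine and $\ell(x)=m(x)=0$. Since $\mu$ switches, $\nabla\ell\neq0$.

Suppose $\nabla m\in\mathbb R\nabla\ell$. Then $a_\nu$ depends only on the sign of $\ell$. As $\nu$ switches at $x$, it switches at all nearby points of $\{\ell=0\}$, contradicting the dimension hypothesis. So the gradients are independent.

Only $\nu$ switches on the half-hyperplanes $\{m=0,\ \ell<0\}$ and $\{m+\alpha\ell=0,\ \ell>0\}$. By Lemma 4.1, $C'$ is a multiple of both $\nabla m$ and $\nabla m+\alpha\nabla\ell$. Hence $C'=0$ or $\alpha=0$. ∎

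## 5 DAG networks in general position

### 5.1 The assumption

**Assumption 5.1.** The frontiers of any two distinct neurons intersect in dimension at most $d-2$. Those of any three distinct neurons intersect in dimension at most $d-3$, which for $d=2$ means not at all.

The first part is close to the non-degeneracy assumption of [1]. For standard multilayer perceptrons, both parts hold for almost every parameter, by the transversality results of Grigsby and Lindsey [16] and Masden [17]. Conservative parameters are themselves exceptional, however. The next theorem should therefore be read as a dichotomy: a conservative network is tied, or its frontiers have additional coincidences.

### 5.2 Characterization

> **Theorem 5.2 (Conservative networks in general position are tied).** *Let $F$ be implemented by a DAG ReLU network of size $N$ satisfying Assumption 5.1. Then $F$ is conservative if and only if $F\in\mathrm{Tied}_d(N)$.*

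*Proof.* Only necessity needs proof.

**An adapted arrangement.** Freeze the activations in all $2^N$ possible ways. Let $\mathcal A$ consist of the zero sets of all the resulting non-constant affine pre-activations. By induction on $\nu$, each $z_\nu$ is affine with constant sign on each face. Small neighborhoods of the points of one face all meet the same faces, so the set of switching neurons is also constant on each face.

By Assumption 5.1, at most one neuron switches on a facet and at most two switch on a junction. If $J_\phi\ne0$, exactly one neuron switches on $\phi$. Call it the *owner* of $\phi$.

**Propagation along a hyperplane.** Consider two facets in a hyperplane $P$ that share a junction, and a point of that junction. By Lemmas 4.1 and 4.2, near this point $F$ is affine plus at most two nonzero terms of the form $C\sigma(\ell)$. These terms have distinct hyperplanes, which locally are the frontiers of distinct neurons.

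If $P$ is one of these hyperplanes, the two facets have the same nonzero jump and the same owner. Otherwise both jumps vanish.

The facets in $P$ are the cells of an arrangement in $P$, so they are connected through junctions. Hence they share one jump $J_P$, and one owner if $J_P\ne0$. By Proposition 3.1, $J_P=\alpha_Pw_P$ for a scalar $\alpha_P$. The field

$$F-\sum_{P\in\mathcal A}\alpha_Pw_P\,\sigma(\ell_P)$$

is conservative and has no jumps. It therefore equals $Sx+b$ with $S$ symmetric.

**Counting directions.** Let $P,P'$ be non-parallel hyperplanes with nonzero jumps. Their intersection contains a junction. In the local description there, they must be the hyperplanes of the two terms, so their owners differ. Thus all hyperplanes owned by one neuron are parallel. Grouping the sum by owner gives $F\in\mathrm{Tied}_d(N)$. ∎

Characterizations of the functions implemented by one hidden layer are known; see [18] for vector outputs. The point here is that conservativity forces a deep network into this class.

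### 5.3 Back to the example

*Proof of Proposition 2.2.* The coefficients $b_j$ annihilate polynomials in $j$ of degree at most two. Hence $g$ vanishes where the four forms $x_1-jx_2$ have the same sign. Elsewhere $x_1/x_2\in[1,4]$, and

$$|g_i(x)|\le 3|x_2|\sum_j j|b_j|=60|x_2|\le60|x_1|.$$

So $100x_i+g_i(x)$ has the sign of $x_i$, and

$$F_{\rm ex}(x)=100\,\sigma(x)+\mathbf 1_{x_1>0,\,x_2>0}\;g(x).$$

Since $g$ is tied, the Jacobian is symmetric on every cell, and $F_{\rm ex}$ is conservative. It has a nonzero jump on the half-line $x_1=x_2>0$ and no jump on the opposite half-line. A tied field has the same jump on both. ∎

The six frontiers are distinct lines through the origin. Thus the first part of Assumption 5.1 holds, and the second fails at a single point. The second part cannot be dropped.

## 6 Deep networks that are conservative by construction

A conservative CPWL field is the gradient of a $C^1$ piecewise quadratic function. We now associate such a function with any scalar network, and implement its gradient exactly with ReLUs.

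### 6.1 A potential with a simple gradient

Let $\mathbf 1=(1,\dots,1)$ and $v=(1,2,\dots,d)$. For $g:\mathbb Z^d\to\mathbb R$, define

$$Tg(y)=\int_0^1\!\!\int_0^1 g\big(\lfloor y+s\mathbf 1+tv\rfloor\big)\,ds\,dt,$$

where the floor is taken coordinatewise. This is a box spline series [19] with only $d+2$ directions. It can also be read as dithered quantization [20].

Fix $y$ and an output index $i$. Set $u_i=y_i$ and $c_i=i$. For $j\ne i$, set $u_j=y_j-y_i$ and $c_j=j-i$. All the $c_j$ are nonzero integers. Define $\kappa(t)\in\mathbb Z^d$ by

$$\kappa_i(t)=\lfloor u_i+c_it\rfloor+1,\qquad \kappa_j(t)=\kappa_i(t)+\lfloor u_j+c_jt\rfloor\quad(j\ne i).$$

Both $\kappa(t)$ and $\kappa(t)-e_i$ lie within $\ell^\infty$ distance $d+1$ of $y$ for $t\in[0,1]$.

**Lemma 6.1.** *The function $Tg$ is $C^1$, and*

$$\partial_iTg(y)=\int_0^1\big[g(\kappa(t))-g(\kappa(t)-e_i)\big]\,dt.\tag{1}$$

*Proof.* Let $\Lambda(z)=\int_0^1g(\lfloor z+s\mathbf 1\rfloor)\,ds$, the classical Freudenthal interpolant of $g$. It is locally Lipschitz, because moving $z$ by $\delta$ changes the integrand on a set of measure at most $\|\delta\|_1$.

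Call $z$ regular if no $z_j$ and no $z_j-z_l$ with $j\neq l$ is an integer. For such $z$, the coordinates of $\lfloor z+s\mathbf 1\rfloor$ jump at distinct times $s_j=\lfloor z_j\rfloor+1-z_j\in(0,1)$. Increasing $z_i$ slightly advances the $i$-th jump by the same amount. Hence $\Lambda$ is affine near $z$, and

$$\partial_i\Lambda(z)=g(k)-g(k-e_i),\qquad k_j=\lfloor z_j+s_i\rfloor=\lfloor z_i\rfloor+1+\lfloor z_j-z_i\rfloor .$$

The entries of $v$ are distinct and nonzero. So for every $y$, the point $y+tv$ is regular for all but finitely many $t\in[0,1]$. Dominated convergence applied to $Tg(y)=\int_0^1\Lambda(y+tv)\,dt$ gives both (1) and the continuity of $\partial_iTg$. ∎

### 6.2 An exact ReLU encoder

**Lemma 6.2.** *Let $m\ge1$ and fix $i$. There is a ReLU network of size $O(d^3\log(d+m))$ that maps each $y\in[-m,m]^d$ to pairs $(\lambda_rk_r,\lambda_r)$, $1\le r\le M\le2d^2$, with $\lambda_r\ge0$ and $k_r\in\mathbb Z^d$, such that*

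$$\int_0^1\psi(\kappa(t))\,dt=\sum_{r=1}^M\lambda_r\,\psi(k_r)\qquad\text{for every }\psi:\mathbb Z^d\to\mathbb R .$$

The points $k_r$ are discontinuous in $y$. The network only computes the products $\lambda_rk_r$, which are continuous.

*Proof.* Let $\Delta(u)=\operatorname{dist}(u,2\mathbb Z)$ and $Q(u)=\int_0^u\lfloor t\rfloor\,dt$. The function $2Q(u)+u$ is the linear interpolant of $u^2$ at the integers. Let $\omega(t)=1-|2t-1|$. For $|u|\le2^k$ with $k\geq1$, Yarotsky's identity [21] gives the second of the exact formulas

$$\Delta(u)=\omega^{\circ k}(2^{-k}|u|),\qquad 2Q(u)+u=2^k|u|-\sum_{j=1}^k4^{k-j}\,\omega^{\circ j}(2^{-k}|u|).$$

So $\Delta$ and $Q$ are computed on $[-2m-d,\,2m+d]$ by $O(\log(d+m))$ neurons.

The fractional parts of $u$ and of $-u$ belong to $\{\Delta(u),1-\Delta(u)\}$. Hence every jump time of $\kappa$ in $(0,1)$ is among the numbers

$$\frac{a+\Delta(u_j)}{|c_j|},\qquad\frac{a+1-\Delta(u_j)}{|c_j|},\qquad 1\le j\le d,\quad a\in\{0,\dots,|c_j|-1\}.$$

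There are $2\sum_j|c_j|\le d(d+1)$ of them, all in $[0,1]$. Sort them using $O(d^2\log^2d)$ comparators [22], each of which costs one ReLU. Adding the endpoints gives $0=\tau_0\le\dots\le\tau_M=1$, with $M\le d^2+d+1\le2d^2$.

Put $\lambda_r=\tau_r-\tau_{r-1}$. Let $k_r$ be the constant value of $\kappa$ on $(\tau_{r-1},\tau_r)$, chosen arbitrarily if this interval is empty. The integral identity follows.

Finally, $\lambda_rk_r=\int_{\tau_{r-1}}^{\tau_r}\kappa(t)\,dt$ is a fixed linear function of $\lambda_r$ and of the quantities

$$\int_{\tau_{r-1}}^{\tau_r}\lfloor u_j+c_jt\rfloor\,dt=\frac{Q(u_j+c_j\tau_r)-Q(u_j+c_j\tau_{r-1})}{c_j}.$$

This takes $O(d^3)$ evaluations of $Q$. ∎

### 6.3 The architecture

Let $E_\theta:\mathbb R^d\to\mathbb R$ be any ReLU network, which we call the *core*. Fix a radius $R>0$ and a step $h>0$. Write $\bar E_\theta=E_\theta\circ\mathrm{clip}_R$, where $\mathrm{clip}_R$ is the projection onto $[-R,R]^d$. Set

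$$g(k)=\bar E_\theta(hk),\qquad U_\theta(x)=Tg(x/h).$$

> **Theorem 6.3 (A deep conservative architecture).** *For a core architecture of size $N$, there is a ReLU architecture $F_\theta$ of size*
> $$4d^3N+O\big(d^4\log(d+R/h)\big)$$
> *such that $F_\theta=\nabla U_\theta$ on $\mathbb R^d$ for every $\theta$. It consists of a fixed encoder, at most $4d^3$ copies of the core sharing the parameters $\theta$, and a fixed linear decoder.*

*Proof.* In the network $\bar E_\theta$, replace every bias $b$ by $b\lambda$, where $\lambda$ is an extra input. By positive homogeneity, the resulting ReLU network satisfies

$$\hat E_\theta(\lambda x,\lambda)=\lambda\bar E_\theta(x)\qquad(\lambda\ge0).$$

This performs exactly the multiplications by $\lambda_r$ that we need. For $y=x/h\in[-m,m]^d$, Lemmas 6.1 and 6.2 give

$$\partial_iU_\theta(x)=\frac1h\sum_{r=1}^M\Big[\hat E_\theta(h\lambda_rk_r,\lambda_r)-\hat E_\theta(h\lambda_rk_r-h\lambda_re_i,\lambda_r)\Big].$$

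To cover all of $\mathbb R^d$, take $m=R/h+d+3$. Because of the clipping, $Tg$ does not depend on $y_j$ in the range $y_j\ge m-1$, nor in the range $y_j\le-m+1$. Hence $\nabla Tg(y)=\nabla Tg(\mathrm{clip}_m y)$, and it suffices to clip $y$ before encoding it.

Each of the $d$ outputs uses one network from Lemma 6.2 and at most $4d^2$ copies of $\hat E_\theta$. Each copy has $N+2d$ neurons, and we count its $2d$ clipping neurons as part of the encoder. ∎

### 6.4 Accuracy

Below, Lipschitz constants of gradients and bounds on third derivatives refer to the $\ell^\infty$ norm. We write $B(x,r)$ for the closed $\ell^\infty$ ball.

**Proposition 6.4.** *Fix $x\in\mathbb R^d$ and a function $V$.*

1. *Suppose that $\nabla V$ is $\beta$-Lipschitz on $B(x,(d+1)h)$, and that $\bar E_\theta-V$ varies by at most $\rho h$ between adjacent points of $h\mathbb Z^d$ in this ball. Then*
$$\|F_\theta(x)-\nabla V(x)\|_\infty\le\rho+(d+1)\beta h.$$

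2. *Suppose that, on $B(x,(d+2)h)$, $V$ is $C^3$ with third derivative bounded by $\Gamma$, and $|\bar E_\theta-V|\le\delta$. If $F_\theta$ is differentiable at $x$, then*
$$\|DF_\theta(x)-\nabla^2V(x)\|_{\rm op}\le\frac{8d\,\delta}{h^2}+\frac43\,d(d+2)^3\,\Gamma h.$$

*Proof of the first item.* By (1), $(F_\theta(x))_i$ is an average of difference quotients of $\bar E_\theta$ along lattice edges of direction $e_i$ in the ball. Each is within $\rho$ of the same quotient for $V$. That quotient is a value of $\partial_iV$ in the ball. ∎

The second item is proved in Appendix B.

The size in Theorem 6.3 depends only logarithmically on $h$. So inside the cube, every approximation result for scalar ReLU networks in the $W^{1,\infty}$ norm transfers to exactly conservative ReLU networks, up to the factor $4d^3$ and an additive logarithmic term.

## 7 The price of conservativity

### 7.1 From an unconstrained network

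We can now answer the question of the introduction. No scalar network is assumed to be given.

> **Theorem 7.1 (Exact conservativity has polynomial cost).** *Let $K=[-1,1]^d$, $\beta\ge1$ and $0<\varepsilon\le1$. Suppose that, on $K$, $\nabla V$ is $\beta$-Lipschitz and $\|\nabla V\|_\infty\le\beta$. Let $G$ be any ReLU network of size $N$ with $\|G-\nabla V\|_\infty\le\varepsilon$ on $K$. Then there is a ReLU network $F$, conservative on $\mathbb R^d$ and of size $(N+1)\,\mathrm{poly}(d,\beta,1/\varepsilon)$, such that*
> $$\|F-\nabla V\|_\infty\le5\varepsilon+4d\,\varepsilon\ln\frac{2e(d+1)\beta}{\varepsilon}\qquad\text{on }K.$$

The proof, in Appendix C, builds a core by integrating $G$ along segments with a random starting point. This averaging is the regularized Poincaré operator; see [23].

### 7.2 An exponential gap

> **Corollary 7.2.** *For $0<\varepsilon<1/2$, some conservative ReLU network of size $\mathrm{poly}(n,\log(1/\varepsilon))$ satisfies $\mathbb E_\gamma\|F-\nabla V_n\|_2^2\le\varepsilon$. Every conservative ReLU network that satisfies Assumption 5.1 and has error below $n/2$ has size $\Omega(2^n/n)$, whatever its depth and weights.*

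*Proof.* The lower bound combines Theorem 5.2 and Proposition 2.1.

For the upper bound, take $R\ge2$ and $h\le1/(d+1)$. A product of two numbers bounded by $A\geq2$ can be computed within $\eta<1$ by $O(\log(A/\eta))$ ReLUs [21]. Apply this to the inner product, and then to the Taylor polynomial of the sine of degree $O(dR^2+\log(1/h))$. This gives a core of size $\mathrm{poly}(d,R,\log(1/h))$ with $|E_\theta-V_n|\le h^2$ on $[-R,R]^d$.

On $[-R+1,R-1]^d$, Proposition 6.4 applies with $\rho=2h$ and $\beta=d(1+2R^2)$. The complement of this cube has Gaussian measure at most $2de^{-(R-1)^2/2}$. At every point $\xi$, formula (1) gives $\|F_\theta(\xi)\|_\infty\le R+2h$, while $\|\nabla V_n(\xi)\|_2\le\|\xi\|_2$. Bounding the contribution of the complement by Cauchy–Schwarz, we see that $R=O(\sqrt{\log(d/\varepsilon)})$ and $1/h=\mathrm{poly}(d/\varepsilon)$ suffice. ∎

This is also a statement about score matching. The probability measure proportional to $e^{V_n}\gamma$ has score $\xi\mapsto-\xi+\nabla V_n(\xi)$, and its density with respect to $\gamma$ lies in $[1/e,e]$.

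### 7.3 Exact proximity operators

**Corollary 7.3.** *Let $V$ be $C^3$ and supported in $[-R,R]^d$, with third derivative bounded by $\Gamma>0$. Let $S$ be symmetric, with $\alpha I\preceq S+\nabla^2V\preceq(1-\alpha)I$ for some $\alpha>0$. Take $h\le\alpha/(3d(d+2)^3\Gamma)$. If $|E_\theta-V|\le\alpha h^2/(16d)$ on $[-R,R]^d$, then the ReLU network $x\mapsto Sx+F_\theta(x)$ is the proximity operator of a convex function.*

*Proof.* Since $V\circ\mathrm{clip}_R=V$, the bound on $\bar E_\theta-V$ holds on all of $\mathbb R^d$. By Proposition 6.4, $0\preceq S+DF_\theta\preceq I$ almost everywhere. The network is therefore the gradient of a convex function and is nonexpansive for the Euclidean norm. By Moreau's theorem [24], such maps are proximity operators. ∎

## 8 Conclusion

Testing conservativity on the frontiers of a ReLU network explains why deep gradient networks have been hard to find. In general position, the test forbids any visible bend and the network is tied, which can cost exponentially many neurons. With a fixed encoder and weight sharing, every scalar ReLU network yields an exact gradient network, and the cost of conservativity becomes polynomial.

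These results concern expressivity, and we make no claim about training. The overhead $d^3$ is too large for images, and we do not know the optimal one. The same question for smooth elementwise activations is not addressed here, since both the frontier analysis and the use of homogeneity rely on piecewise linearity.

## Appendix A. Proof of Proposition 2.1

Unmarked norms are in $L^2(\gamma)$. Each coordinate of $F$ is a sum of $N+1$ ridge functions, counting the affine part as one. By symmetry between the $2n$ coordinates, it suffices to prove $\|A-f\|\ge1/2$ for every such sum $A$, where

$$f(x,y)=\partial_{x_1}V_n(x,y)=y_1\cos(2\langle x,y\rangle).$$

**The target is far from low rank.** Since $\mathbb E_x\cos(4\langle x,y\rangle)>0$, we have $\|f\|^2\ge1/2$.

View $f$ as a Hilbert–Schmidt kernel in $(x,y)$. Let $p$ be the Gaussian density on $\mathbb R^n$, so that $p(y)$ and $y_1^2p(y)$ are both at most $(2\pi)^{-n/2}$. For $a,b$ of unit norm in $L^2(p)$, Plancherel's theorem gives

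$$\Big|\iint a(x)b(y)\,y_1e^{\pm2\mathrm i\langle x,y\rangle}p(x)p(y)\,dx\,dy\Big|\le\pi^{n/2}\,\|ap\|_{L^2(dx)}\,\|y_1bp\|_{L^2(dy)}\le2^{-n/2}.$$

So every singular value of $f$ is at most $2^{-n/2}$. By the Eckart–Young theorem, every kernel $A'$ of rank at most $r$ satisfies

$$\|f-A'\|^2\ge\tfrac12-r2^{-n}.\tag{2}$$

**The target is close to low degree.** Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $D=100(8n+9)$. We have $\|\nabla f\|_2^2\le1+4y_1^2(\|x\|_2^2+\|y\|_2^2)$, and the right-hand side has mean $8n+9$. The Hermite expansion $f=\sum_kf_k$ satisfies $\sum_kk\|f_k\|^2=\mathbb E\|\nabla f\|_2^2$. Hence $\|f-\Pi f\|\le1/10$.

**Low-degree ridge sums have low rank.** By rotation invariance, $\Pi$ maps a ridge function to a ridge polynomial $q(\langle w,x\rangle+\langle w',y\rangle)$ of degree less than $D$. Expanding in powers of $\langle w,x\rangle$ shows that this kernel has rank at most $D$. Thus $\Pi A$ has rank at most $(N+1)D\le2^n/8$. By (2),

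$$\|A-f\|\ge\|\Pi A-\Pi f\|\ge\|\Pi A-f\|-\|f-\Pi f\|\ge\sqrt{3/8}-\tfrac1{10}>\tfrac12.\qquad∎$$

## Appendix B. Proof of Proposition 6.4, second item

**The operator $T$ preserves the Hessian of quadratics.** Let $s,t$ be independent and uniform on $[0,1]$, and let $\zeta_j$ be the fractional part of $y_j+s+jt$. Then

$$\lfloor y+s\mathbf 1+tv\rfloor=y+X,\qquad X=s\mathbf 1+tv-\zeta .$$

Each $\zeta_j$ is uniform conditionally on $s$, and also conditionally on $t$. For $j\ne l$, the pair $(\zeta_j,\zeta_l)$ is uniform on the square, because $(s,t)\mapsto(s+jt,s+lt)$ is a surjective endomorphism of the torus. So the first and second moments of $X$ do not depend on $y$. It follows that $Tq-q$ is affine for every quadratic polynomial $q$.

**A bound on the Hessian of $Tg$.** Suppose $|g|\le\eta$ on $\mathbb Z^d\cap B(y,d+2)$, and let $\|y'-y\|_\infty\le1$. Since $c_j$ is a nonzero integer, the floors $\lfloor u_j+c_jt\rfloor$ and $\lfloor u'_j+c_jt\rfloor$ differ on a set of $t\in[0,1]$ of measure at most $|u_j-u_j'|\le2\|y-y'\|_\infty$. By (1),

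$$|\partial_iTg(y)-\partial_iTg(y')|\le4\eta\cdot2d\,\|y-y'\|_\infty .$$

So the Hessian at $y$, if it exists, has $\ell^\infty\to\ell^\infty$ norm at most $8d\eta$. As it is symmetric, its spectral norm obeys the same bound.

**Conclusion.** Let $q$ be the second-order Taylor polynomial of $V$ at $x$. Apply the bound at $y=x/h$ to $g(k)=(\bar E_\theta-q)(hk)$, with $\eta=\delta+\Gamma(d+2)^3h^3/6$. By the first step,

$$\nabla^2Tg(x/h)=h^2\big(DF_\theta(x)-\nabla^2V(x)\big).$$

Dividing by $h^2$ gives the claim. ∎

## Appendix C. Proof of Theorem 7.1

Set $h=\varepsilon/(2(d+1)\beta)$ and $R=1$. Let $a$ be uniform on $K$ and $t$ uniform on $[0,1]$, independently. For $x\in K$, define

$$I(x)=\mathbb E\,\big\langle x-a,\;G(a+t(x-a))\big\rangle .$$

Write $\mathcal E=G-\nabla V$ and substitute $z=a+t(x-a)$. This gives $I(x)=V(x)-\mathbb EV(a)+\int_0^1r_t(x)\,dt$, where $r_t(x)$ is the average of

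$$\Big\langle\frac{x-z}{1-t},\,\mathcal E(z)\Big\rangle\qquad\text{over }z\in tx+(1-t)K .$$

**Increments of the error.** On its domain, this integrand is bounded by $2d\varepsilon$. Let $x$ and $x'=x-he_i$ lie in $K$. The two domains overlap except for a fraction at most $h/(2(1-t))$ of each. On the overlap, the integrands differ by at most $\varepsilon h/(1-t)$. Therefore

$$|r_t(x)-r_t(x')|\le\min\Big(4d\varepsilon,\ \frac{(2d+1)\varepsilon h}{1-t}\Big)\le4d\varepsilon\min\Big(1,\frac h{1-t}\Big).$$

Integrating in $t$, we find that $I-V$ varies by at most $4d\varepsilon h\ln(e/h)$ between adjacent lattice points of $K$.

**The core.** The random variable defining $I(x)$ is bounded by $4d\beta$, and $K\cap h\mathbb Z^d$ has at most $(3/h)^d$ points. By Hoeffding's inequality and a union bound, there are

$$L=O\big(d^3\beta^2(\varepsilon h)^{-2}\log(3/h)\big)$$

fixed pairs $(a,t)$ whose empirical average is within $\varepsilon h$ of $I$ at all these points.

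Each term of the average uses one copy of $G$ with an affine input, and $d$ products. Approximate each product within $\varepsilon h/d$ as in [21]. This gives a core $E_\theta$ of size $L\,(N+O(d\log(d\beta/\varepsilon)))$ with $|E_\theta-I|\le2\varepsilon h$ on $K\cap h\mathbb Z^d$. The increment hypothesis of Proposition 6.4 therefore holds within $K$, with

$$\rho=4\varepsilon+4d\varepsilon\ln(e/h).$$

**Conclusion.** Let $\chi=1-(d+1)h\ge1/2$ and $F(x)=F_\theta(\chi x)$. This field is the gradient of $U_\theta(\chi x)/\chi$, and Theorem 6.3 gives the announced size. For $x\in K$, the ball $B(\chi x,(d+1)h)$ lies in $K$. Hence

$$\|F(x)-\nabla V(x)\|_\infty\le\rho+(d+1)\beta h+\beta(1-\chi)=5\varepsilon+4d\varepsilon\ln(e/h).\qquad∎$$
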